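\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Gauss}{\mathcal N}
\newcommand{\Lhat}{\widehat{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Minimal Penalty for the Order of a Linear Dynamical System\\ Is $\frac12\log n$ per State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine by how much a linear Gaussian state-space model overfits when its likelihood is maximized with no stability margin. If the source has a state of dimension $k^*$ and the model has a state of dimension $k\ge k^*$, then the log-likelihood ratio is almost surely $\lfloor (k-k^*)/2\rfloor\log n+O(\log\log n)$, whatever the dimension of the observations. Hence the penalty $\gamma k\log n$ recovers the order if $\gamma>\frac12$, and fails if $\gamma<\frac12$. In particular, BIC is strongly consistent, whereas the $\log\log n$ penalties that suffice under a margin are not. The candidate orders may range up to $o(\log n)$. When the initial state is fitted, this range cannot be extended beyond a multiple of $\log n$.
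\end{abstract}

\section{Introduction}

A linear dynamical system is a hidden Markov model with linear dynamics and Gaussian noise. Its order, the dimension of the hidden state, is commonly chosen by penalizing the maximum likelihood, as in the Bayesian information criterion (BIC) \cite{schwarz} and the Hannan--Quinn criterion \cite{hq}. The consistency theory behind this practice goes back to Hannan \cite{hannan80,hannan81}; see also \cite{hd}. It shows that superfluous states increase the log-likelihood by only $O(\log\log n)$. However, it assumes a \emph{stability margin}: the likelihood is maximized over systems whose predictor has all its poles in a disc of fixed radius smaller than one. This disc must be known to contain the poles of the true predictor, and it is no part of the definition of either criterion. Without a margin, the likelihood ratio diverges \cite{hannan82}, and the fitted predictor may have a memory as long as the sample. To our knowledge, it has remained open whether BIC is then consistent, and how large a consistent penalty has to be.\footnote{Earlier results on linear systems, sinusoidal regression and other hidden Markov models are compared with ours in Appendix~\ref{app:related}.}

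We answer both questions for Gaussian sources. Each \emph{pair} of superfluous states gains $\log n$ in log-likelihood, and an unpaired state gains nothing at this order (Section~\ref{sec:setting}). For the upper bound, we dominate the maximum likelihood by a marginal likelihood, under a prior that charges $\log n$ for a pair of complex poles near the unit circle and $O(\log\log n)$ for every other degree of freedom (Section~\ref{sec:evidence}). The same variational identity gives the matching lower bound (Section~\ref{sec:bounds}). We then derive the threshold for consistent order selection (Section~\ref{sec:selection}), and specialize the result to ARMA models, where the threshold is half of the BIC penalty (Section~\ref{sec:arma}).

\section{Linear Dynamical Systems}
\label{sec:setting}

We observe $Y=(Y_1,\dots,Y_n)$ with $Y_t\in\R^d$. A \emph{system of order} $k\ge0$ is a tuple $\theta=(F,K,H,\Sigma)$, with $F\in\R^{k\times k}$, $K\in\R^{k\times d}$, $H\in\R^{d\times k}$ and $\Sigma\succ0$. It describes the data in innovation form:
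\begin{equation}\label{eq:system}
Y_t=Hx_t+e_t,\qquad x_{t+1}=Fx_t+KY_t,\qquad e_t\sim\Gauss(0,\Sigma)\ \text{i.i.d.}
\end{equation}
Equivalently, $x_{t+1}=Ax_t+Ke_t$ with $A=F+KH$. The eigenvalues of $F$ are the \emph{poles} of the predictor $Hx_t$. A matrix is \emph{stable} if its spectral radius is less than one.

The form \eqref{eq:system} covers the usual state-space models, by the following classical fact \cite[Ch.~9]{am}. Let $X_{t+1}=AX_t+W_t$ and $Y_t=HX_t+V_t$ be stationary, with $A\in\R^{k\times k}$ stable and $(W_t,V_t)$ i.i.d.\ centered Gaussian. If the spectral density of $Y$ is everywhere positive definite, then $Y$ has a stationary representation \eqref{eq:system} of order $k$ with $A$ and $F$ stable.

\paragraph{The source.}
The data come from a stationary system $\theta^*$ of order $k^*$, with $A^*$ and $F^*$ stable. The representation is minimal, that is, $(F^*,K^*)$ is controllable and $(H^*,F^*)$ is observable. We write $x^*_t$ for its state, $\eps_t$ for its innovations, and $p^*$ for the density of $Y$. A linear change of the observations leaves the problem invariant, so we take $\Sigma^*=I$.

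\paragraph{The likelihood.}
Given $x_1$, the states in \eqref{eq:system} are functions of the data, and the likelihood is $p_\theta(Y|x_1)=\prod_{t\le n}\Gauss(Y_t\,|\,Hx_t,\Sigma)$. There are two standard treatments of $x_1$.
\begin{itemize}
\item The \emph{stationary likelihood} integrates $x_1$ against the stationary law. Let $\Lhat^{\rm st}_n(k)$ be the supremum of its logarithm over all systems of order $k$ with $A$ and $F$ stable.
\item The \emph{fitted likelihood} treats $x_1$ as a parameter. Let $\Lhat^{\rm fit}_n(k)$ be the supremum of $\log p_\theta(Y|x_1)$ over $x_1$ and over all systems of order $k$ whose poles lie in the closed unit disc.
\end{itemize}
Clearly $\Lhat^{\rm st}_n(k)\le\Lhat^{\rm fit}_n(k)$. We let $\Lhat_n(k)$ be either of them, or anything in between, and study
\[
\Lambda_n(k)=\Lhat_n(k)-\log p^*(Y).
\]
Throughout, \emph{eventually} means almost surely for all large $n$. The letters $c$ and $C$ denote positive constants that depend only on the source and may change from line to line.

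\begin{thm}\label{thm:main}
Given a source of order $k^*$, there are constants $c,C$ such that, eventually, for all $k^*\le k\le c\log n$,
\begin{equation}\label{eq:main}
\left|\,\Lambda_n(k)-\Big\lfloor\frac{k-k^*}{2}\Big\rfloor\log n\,\right|\ \le\ C\,(k+1)^2\log\frac{\log n}{k+1}\,.
\end{equation}
For $k<k^*$, we have $\Lambda_n(k)/\log n\to-\infty$ almost surely.
\end{thm}

The right-hand side of \eqref{eq:main} is $O(\log\log n)$ for fixed $k$, and $o((k+1)\log n)$ for $k=o(\log n)$. The leading term does not involve $d$, although each state adds $2d$ free parameters.

\section{From Maximum Likelihood to Marginal Likelihood}
\label{sec:evidence}

For a prior $\pi$ and a log-likelihood (ratio) $Q$, the marginal likelihood satisfies
\begin{equation}\label{eq:variational}
\log\int e^{Q}\,d\pi\ =\ \sup_\nu\Big\{\int Q\,d\nu-\KL(\nu\|\pi)\Big\},
\end{equation}
where $\nu$ ranges over probability distributions. This is the Gibbs variational formula. It is read as a statement on marginal likelihoods by Germain et al.\ \cite[Sections~3 and~5]{germain}; see also \cite{catoni,zhang}. When $\pi$ is discrete, a point mass $\nu$ gives
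\begin{equation}\label{eq:select}
Q(u)\ \le\ \log\int e^Q\,d\pi+\log\frac1{\pi(\{u\})}\,.
\end{equation}
In this section, we construct a prior for which \eqref{eq:select} is sharp to first order. It serves only in the analysis, so it may depend on the source.

\paragraph{Residuals as recurrent sequences.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|v\|_n^2=\sum_{t=1}^n|v_t|^2$. Run any system $\theta$ on the data, from any state $x_1$. The pair $(x_t^*,x_t)$ evolves linearly, driven by $\eps_t$. Thus the residual is $Y_t-Hx_t=\eps_t+\delta_t(u)$, where $u=(h,g)$ and
\begin{equation}\label{eq:delta}
\delta_t(u)=g_t+\sum_{j=1}^{t-1}h_j\eps_{t-j},\qquad
\begin{pmatrix}h_t&g_t\end{pmatrix}=
\begin{pmatrix}H^*&-H\end{pmatrix}
\begin{pmatrix}A^*&0\\KH^*&F\end{pmatrix}^{t-1}
\begin{pmatrix}K^*&x_1^*\\K&x_1\end{pmatrix}.
\end{equation}
A polynomial $\chi$ \emph{annihilates} a sequence $(v_t)_{t\ge1}$ if $\chi(\mathsf S)v=0$, where $(\mathsf Sv)_t=v_{t+1}$. By the Cayley--Hamilton theorem, the product of the characteristic polynomials of $A^*$ and $F$ annihilates $h$ and $g$.

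Fix $\rho<1$ strictly larger than the spectral radii of $A^*$ and $F^*$. Let $\U_m$ be the set of all pairs $u=(h,g)$ of sequences, with $h_t\in\R^{d\times d}$ and $g_t\in\R^d$, that are annihilated by a common real monic polynomial of degree $m$ whose roots lie in the closed unit disc. Let $\U_{m,r}$ be the subset for which this polynomial can be chosen with at most $r$ conjugate pairs of nonreal roots of modulus larger than $\rho$. These sets are deterministic cones, and
\[
\U_m=\U_{m,\lfloor m/2\rfloor},\qquad \U_m\subset\U_{m+1},\qquad \U_m-\U_m\subset\U_{2m}.
\]
For any pair $u$, define $\delta(u)$ by the first formula in \eqref{eq:delta}, and let
\[
Q_n(u)=-\sum_{t=1}^n\langle\eps_t,\delta_t(u)\rangle-\tfrac12\|\delta(u)\|_n^2 .
\]
For fixed $u$, the sequence $\delta(u)$ is predictable, so $e^{Q_n(u)}$ is a martingale with mean one.

\paragraph{Two estimates.}
For a horizon $N$ that is a power of two, set $\|u\|^2=N\|h\|_N^2+\|g\|_N^2$. Also set
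\[
\psi_n(m)=m\log\frac{e\log n}{m},\qquad 1\le m\le\log n .
\]
This function increases with $m$, and it is at least $\max\{m,\log\log n\}$. The first lemma says that only complex roots near the unit circle are expensive to describe. The second compares $\|u\|$ with the size of the residual, uniformly over all root configurations. They are proved in Appendices~\ref{app:nets} and~\ref{app:norms}.

\begin{lem}\label{lem:nets}
Given $N\ge4$, $m\ge1$, $r\ge0$ and $\eta\in(0,1]$, there is a subset of $\U_m$ with at most $N^r(Cm\log N/\eta)^{Cm}$ elements that contains a point within distance $\eta$ of each $u\in\U_{m,r}$ with $\|u\|\le1$.
\end{lem}

\begin{lem}\label{lem:norms}
Almost surely, for all large $N=2^j$ and all $1\le m\le\log N$, we have, with $L=\log^3N$,
\begin{align}
\forall u\in\U_{2m}:&\quad \|\delta(u)\|_N\le L\|u\|,\qquad
\max_{n\le N}\Big|\sum_{t=1}^n\langle\eps_t,\delta_t(u)\rangle\Big|\le L\|u\|,\label{eq:upper}\\
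\forall u\in\U_{m}:&\quad \|\delta(u)\|_{N/2}\ge e^{-C\psi_N(m)}\|u\|.\label{eq:lower}
\end{align}
\end{lem}

\begin{thm}\label{thm:uniform}
Eventually, for all $1\le m\le\log n$ and $0\le r\le m/2$,
\begin{equation}\label{eq:uniform}
\sup_{u\in\U_{m,r}}Q_n(u)\ \le\ r\log n+Cm\,\psi_n(m).
\end{equation}
Moreover, every $u=(h,g)\in\U_m$ with $Q_n(u)\ge-n^{1/4}$ satisfies $\|h\|_n\le e^{C\psi_n(m)}n^{-3/8}$.
\end{thm}

\begin{proof}
Let $N=2^j$ with $N/2<n\le N$, and write $\psi=\psi_N(m)\le2\psi_n(m)$. Let $\kappa=e^{-C\psi}$ be the factor in \eqref{eq:lower}, and let $R=4L/\kappa^2$, so that $\log R\le C\psi$. Lemma~\ref{lem:norms} gives $Q_n(u)\le L\|u\|-\frac12\kappa^2\|u\|^2$ on $\U_m$. Hence
\[
\|u\|\ge R\quad\Longrightarrow\quad Q_n(u)\le-\tfrac14\kappa^2\|u\|^2 .
\]
Since $\|h\|_n\le\|u\|/\sqrt n$, this proves the second claim. It also reduces \eqref{eq:uniform} to the ball $\|u\|\le R$.

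By Lemma~\ref{lem:nets} and scaling, the part of $\U_{m,r}$ in this ball has a deterministic net $\mathcal G_{j,m,r}\subset\U_m$ of accuracy $1/(3L^2R)$ and size at most $N^re^{Cm\psi}$. If $u'$ is a net point closest to $u$, then \eqref{eq:upper} gives
\[
|Q_n(u)-Q_n(u')|\le\Big(L+\tfrac12L^2\big(\|u\|+\|u'\|\big)\Big)\|u-u'\|\le1 .
\]
Let $\pi$ be the mixture of the uniform distributions on all the nets $\mathcal G_{j,m,r}$, with weights proportional to $j^{-2}m^{-3}$. These weights are summable. The marginal likelihood $\int e^{Q_n}d\pi$ is a nonnegative martingale, so it is almost surely bounded in $n$. Finally, $\log(1/\pi(\{u'\}))\le r\log N+Cm\psi$, and \eqref{eq:select} yields \eqref{eq:uniform}.
\end{proof}

\section{Likelihood Ratio Bounds}
\label{sec:bounds}

This section proves Theorem~\ref{thm:main}. We need two facts about the source, both proved in Appendix~\ref{app:source}. The first says that a good predictor must keep $k^*$ of its poles away from the unit circle.

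\begin{lem}\label{lem:poles}
There is a constant $c_0>0$ with the following property. Given a system of order $k$ with poles in the closed unit disc, if the sequence $h$ of \eqref{eq:delta} satisfies $\|h\|_{k+2k^*}\le c_0^{k+1}$, then at least $k^*$ of the poles, counted with multiplicity, have modulus at most $\rho$.
\end{lem}

The second says that the initial state of the source has a negligible effect. For a bounded sequence $w=(w_t)_{t\in\mathbb Z}$ in $\R^d$, let $p_w$ be the density of the first $n$ outputs when the source is driven, from the infinite past, by standard white noise plus $w$. Thus $p_0=p^*$.

\begin{lem}\label{lem:source}
There is an almost surely finite random variable $W$ such that, for all $n$ and all $w$,
\begin{gather}
\Big|\log p^*(Y)+\tfrac12\|\eps\|_n^2+\tfrac{nd}2\log2\pi\Big|\le W,\label{eq:pstar}\\
\Big|\log\frac{p_w(Y)}{p^*(Y)}-\sum_{t=1}^n\langle w_t,\eps_t\rangle+\tfrac12\|w\|_n^2\Big|\le W\big(\|w\|_\infty+\|w\|_\infty^2\big).\label{eq:shift}
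\end{gather}
\end{lem}

\paragraph{Upper bound.}
It suffices to consider the fitted likelihood. Take any $(\theta,x_1)$ of order $k\le c\log n$, and let $m=k+k^*+1$. The pair $u$ of \eqref{eq:delta} belongs to $\U_m$. All the statements below hold eventually, uniformly in $k$, $\theta$ and $x_1$.

We first eliminate $\Sigma$. Let $E=\sum_{t\le n}\eps_t\eps_t^\top$, and write the Gram matrix of the residuals as
\[
\sum_{t\le n}\big(\eps_t+\delta_t(u)\big)\big(\eps_t+\delta_t(u)\big)^\top=E+D .
\]
Then $\tr D=-2Q_n(u)$. For a unit vector $v$, the pair $(vv^\top h,vv^\top g)$ also belongs to $\U_m$, and $v^\top Dv=-2Q_n(vv^\top h,vv^\top g)$. Theorem~\ref{thm:uniform} therefore gives $D\succeq-bI$ with $b=\log^3n$. The law of the iterated logarithm gives $|E/n-I|^2\le C(\log\log n)/n$, whence
\[
\tfrac12\tr(E-nI)-\tfrac n2\log\det(E/n)\le C\log\log n .
\]
The likelihood is maximal at $\Sigma=(E+D)/n$. Together with \eqref{eq:pstar}, this shows that
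\[
\log\frac{p_\theta(Y|x_1)}{p^*(Y)}\le-\frac n2\log\frac{\det(E+D)}{\det E}+C\log\log n .
\]
Now write $E+D=(E-bI)+(D+bI)$, and use $\det(I+M)\ge1+\tr M$ for $M\succeq0$:
\[
\log\frac{\det(E+D)}{\det E}\ \ge\ \log\Big(1+\frac{db-2Q_n(u)}{\lambda_{\max}(E)}\Big)+d\log\Big(1-\frac b{\lambda_{\min}(E)}\Big).
\]
The right-hand side decreases with $Q_n(u)$, which is at most $db/2$. For $Q_n(u)\ge-n^{1/4}$, it equals $(-2Q_n(u)+o(1))/n$. Thus
\begin{equation}\label{eq:profile}
\log\frac{p_\theta(Y|x_1)}{p^*(Y)}\ \le\ \max\{Q_n(u),-n^{1/4}\}+C\log\log n .
\end{equation}

Suppose that $Q_n(u)\ge-n^{1/4}$. If $c$ is small enough, the second claim of Theorem~\ref{thm:uniform} gives $\|h\|_n\le n^{-1/4}\le c_0^{k+1}$. By Lemma~\ref{lem:poles}, at least $k^*$ poles then have modulus at most $\rho$. For $k<k^*$ this is impossible, so \eqref{eq:profile} gives $\Lambda_n(k)\le-n^{1/4}+C\log\log n$. For $k\ge k^*$, at most $k-k^*$ poles have modulus larger than $\rho$, and no eigenvalue of $A^*$ does. Hence $u\in\U_{m,r}$ with $r=\lfloor(k-k^*)/2\rfloor$. Since $k+1\le m\le2(k+1)$, Equations~\eqref{eq:uniform} and~\eqref{eq:profile} give the upper bound in \eqref{eq:main}.

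\paragraph{Lower bound.}
It suffices to consider the stationary likelihood. Let $r=\lfloor(k-k^*)/2\rfloor\le\log n$. The models are nested, so $\Lambda_n(k)\ge0$, and we may assume $r\ge1$.

For $1\le j<n/2$, let $\omega_j=2\pi j/n$. Consider the two sequences in $\R^d$ whose first coordinates are $\sqrt{2/n}\cos\omega_jt$ and $\sqrt{2/n}\sin\omega_jt$, and whose other coordinates vanish. All these sequences are orthonormal on $\{1,\dots,n\}$. Let $\xi_j$ be half the squared norm of the projection of $\eps$ on the $j$th pair. The $\xi_j$ are independent standard exponential variables. The number of them above $\log n-2\log\log n$ is binomial with mean $(\frac12+o(1))\log^2n$. By Chernoff's bound and the Borel--Cantelli lemma, eventually this number is at least $\log n$, and no $\xi_j$ exceeds $3\log n$.

Keep the $r$ frequencies with the largest $\xi_j$. For $\beta\in\R^{2r}$, let $w^\beta$ be the corresponding combination of sinusoids, and let $\hat\beta$ be the vector of coefficients of $\eps$. Then
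\[
r(\log n-2\log\log n)\le\tfrac12|\hat\beta|^2\le3r\log n,\qquad \|w^\beta\|_\infty\le\sqrt{2r/n}\,|\beta| .
\]
Under the prior $\pi=\Gauss(0,(\log n)I_{2r})$, each sinusoid is a stationary Gaussian process, with autocovariance proportional to $\cos\omega_jt$. Multiplying this autocovariance by $a^{|t|}$, with $0<a<1$, gives the output of a stable two-dimensional state. Driving the source by white noise plus these $r$ independent processes gives a stable model of order $k^*+2r\le k$. Its spectral density dominates that of the source, so it has a representation \eqref{eq:system} with $A$ and $F$ stable. Letting $a\uparrow1$, we obtain
\[
\Lambda_n(k)\ \ge\ \log\int\frac{p_{w^\beta}(Y)}{p^*(Y)}\,\pi(d\beta).
\]
This holds for every choice of frequencies, and hence for our data-dependent choice. Apply \eqref{eq:variational} with $\nu=\Gauss(\hat\beta,I_{2r})$. By \eqref{eq:shift}, the mean of the log-likelihood ratio under $\nu$ is $\frac12|\hat\beta|^2-r+o(1)$. Also, $\KL(\nu\|\pi)\le r\log\log n+3r$. Therefore
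\[
\Lambda_n(k)\ \ge\ r\,(\log n-3\log\log n-4)-o(1),
\]
which completes the proof of Theorem~\ref{thm:main}.\qed

\section{Analysis of Order Selection}
\label{sec:selection}

Given a penalty and a cutoff $\bar k_n$, the penalized likelihood estimator of the order is
\[
\hat k_n\in\operatorname*{argmax}_{0\le k\le\bar k_n}\ \big\{\Lhat_n(k)-\mathrm{pen}_n(k)\big\}.
\]
BIC is the choice $\mathrm{pen}_n(k)=dk\log n$. The Hannan--Quinn penalty is proportional to $k\log\log n$, and the AIC penalty is proportional to $k$.

\begin{cor}\label{cor:threshold}
Given a source of order $k^*$, the following statements hold for both likelihoods.
\begin{enumerate}
\item[(a)] If $\mathrm{pen}_n(k)=\gamma k\log n$ with $\gamma>\frac12$, and $k^*\le\bar k_n=o(\log n)$, then $\hat k_n=k^*$ eventually. In particular, BIC is strongly consistent.
\item[(b)] If $\mathrm{pen}_n(k)=\gamma k\log n$ with $\gamma<\frac12$, and $\bar k_n\ge k^*+2$, then $\hat k_n>k^*$ eventually.
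\item[(c)] If $\mathrm{pen}_n(k)=o(\log n)$ for each $k$, and $\bar k_n=\bar k\ge k^*$ is fixed, then $\hat k_n\ge\bar k-1$ eventually.
\end{enumerate}
\end{cor}

\begin{proof}
In all three cases, Theorem~\ref{thm:main} excludes the orders $k<k^*$, and gives $0\le\Lambda_n(k^*)\le C\log\log n$. For $k>k^*$, we have $k+1\le(k^*+2)(k-k^*)$. In case (a), Equation~\eqref{eq:main} therefore gives $\Lambda_n(k)\le(\frac12+o(1))(k-k^*)\log n$ uniformly in $k^*<k\le\bar k_n$, which is less than the increase of the penalty. In case (b), the order $k^*+2$ gains $(1+o(1))\log n$ over the order $k^*$, and pays only $2\gamma\log n$. In case (c), $\hat k_n$ eventually maximizes $\lfloor(k-k^*)/2\rfloor$ over $k\le\bar k$.
\end{proof}

A cutoff such as $\bar k_n=\lceil\sqrt{\log n}\,\rceil$ makes (a) valid for every source, with no prior bound on its order or on its poles. By contrast, (c) shows that the Hannan--Quinn criterion ends up choosing one of the two largest orders offered, whatever its constant. The margin accounts for the whole difference with the classical theory. If the poles are confined to a disc of radius less than one, we may take $\rho$ larger than that radius. Then Equation~\eqref{eq:uniform} applies with $r=0$, and returns the bound $O(\log\log n)$ for each fixed order.

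\paragraph{The size of the cutoff.}
The quadratic dependence on $k$ in \eqref{eq:main} reflects a second way to overfit. With a fitted initial state, many poles at $z=1$ can imitate a filter that looks at future observations. The following result is proved in Appendix~\ref{app:cutoff}.

\begin{thm}\label{thm:cutoff}
Given a source of order $k^*$, eventually, for all integers $\log n\le m\le\log^2n$,
\[
\Lhat^{\rm fit}_n(k^*+10m)-\log p^*(Y)\ \ge\ m^2/2 .
\]
\end{thm}

Take $m=\lceil(30\gamma+1)\log n\rceil$. It follows that, with the fitted likelihood, the penalty $\gamma k\log n$ eventually overestimates the order as soon as $\bar k_n\ge(300\gamma+11)\log n$. This applies to every $\gamma>0$, and so to BIC.

\section{ARMA Models}
\label{sec:arma}

Let $d=1$. An ARMA$(p,q)$ model is given by $a(z)Y=b(z)e$, where $z$ acts as the lag operator. Here $\deg a\le p$, $\deg b\le q$, $a(0)=b(0)=1$, and neither polynomial vanishes on the closed unit disc. The source has coprime polynomials $a^*,b^*$ of exact degrees $p^*,q^*$. Let $\Lambda_n(p,q)$ be the supremum of the stationary log-likelihood over all ARMA$(p,q)$ models, minus $\log p^*(Y)$.

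\begin{cor}\label{cor:arma}
Given $p$ and $q$, let $s=\min\{p-p^*,q-q^*\}$. If $s\ge0$, then almost surely
\[
\Lambda_n(p,q)=\lfloor s/2\rfloor\log n+O(\log\log n).
\]
If $s<0$, then $\Lambda_n(p,q)/\log n\to-\infty$ almost surely.
\end{cor}

\begin{proof}
White noise plus $r$ damped sinusoids is an ARMA$(2r,2r)$ process. The models used for the lower bound in Section~\ref{sec:bounds} are thus ARMA$(p^*+2r,q^*+2r)$, and we take $r=\lfloor s/2\rfloor$.

For the upper bound, an ARMA$(p,q)$ model is a system of order $k=\max\{p,q\}$. Its poles are the roots of $z^kb(1/z)$, and $ab^*=(1+\sum_jh_jz^j)\,a^*b$ as power series. Consider any sequence of such models along which each $h_j$ tends to zero. The coefficients of $b$ are bounded, so along a subsequence $(a,b)$ converges to polynomials with $\bar ab^*=a^*\bar b$. By coprimality, $(\bar a,\bar b)=(a^*f,b^*f)$ for a polynomial $f$ with $f(0)=1$ and $\deg f\le s$. In particular $s\ge0$. By continuity of the roots, far enough along the subsequence at most $s$ poles have modulus larger than $\rho$.

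Arguing by contradiction with the second claim of Theorem~\ref{thm:uniform}, we conclude that eventually $Q_n(u)\ge-n^{1/4}$ implies $s\ge0$ and $u\in\U_{k+k^*+1,\lfloor s/2\rfloor}$. Equations~\eqref{eq:uniform} and~\eqref{eq:profile} finish the proof.
\end{proof}

Consider the penalty $\gamma(p+q)\log n$, over a fixed finite set of orders that contains $(p^*,q^*)$ and $(p^*+2,q^*+2)$. We have $\lfloor s/2\rfloor\le\frac14(p-p^*+q-q^*)$, with equality at $(p^*+2,q^*+2)$. Hence this penalty is strongly consistent if $\gamma>\frac14$, and inconsistent if $\gamma<\frac14$. BIC corresponds to $\gamma=\frac12$.

\section{Conclusion}

We found the first-order size of the likelihood ratio for linear Gaussian systems with no stability margin. Superfluous states can always fit the largest peaks of the periodogram of the noise, two states per peak. For orders $o(\log n)$, no other use of them does better. This establishes the consistency of BIC, and places the minimal penalty at $\frac12\log n$ per state.

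Our results do not decide the boundary case $\gamma=\frac12$. They assume a Gaussian source whose spectral density is everywhere positive definite, whereas the theory with a margin also covers non-Gaussian innovations. Finally, Theorem~\ref{thm:cutoff} concerns the fitted likelihood only, and the stationary likelihood may allow a much larger cutoff.

\appendix
\section{Supplementary Material}

\subsection{Related Work}
\label{app:related}

\paragraph{Hannan (1980, 1981) \cite{hannan80,hannan81}; Hannan and Deistler (1988) \cite{hd}.}
These are the closest earlier results. They prove the strong consistency of penalized likelihood for ARMA orders and for the order of a multivariate system, down to penalties of order $\log\log n$. They allow non-Gaussian innovations, but keep the zeros of the moving-average part away from the unit circle. Corollary~\ref{cor:threshold} shows that, for Gaussian sources, this restriction is unnecessary for BIC and cannot be dropped for the smaller penalties.

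\paragraph{Hannan (1982) \cite{hannan82}; Veres (1987) \cite{veres}.}
These works study the likelihood ratio of overparametrized ARMA models, where a pole and a zero nearly cancel. The observation that such pairs make the ratio diverge as they approach the unit circle comes from this line of work.

\paragraph{An, Chen and Hannan (1983) \cite{ach}; Quinn (1989) \cite{quinn}; Kavalieris and Hannan (1994) \cite{kh}.}
The maximum of the periodogram grows like $\log n$, and so counting the terms of a sinusoidal regression requires penalties of that order. Our lower bound transfers this known effect to the stationary likelihood. The main contribution of the present paper is the matching upper bound over all systems, including those with damped, clustered or repeated poles.

\paragraph{Gassiat and Boucheron (2003) \cite{gb}; Gassiat and van Handel (2013) \cite{gvh}.}
Bounding a maximum likelihood by a mixture is a standard device of universal coding, which \cite{gb} applies to finite-state hidden Markov models. As noted in \cite{gvh}, bounds from universal codes are too weak to reach BIC. Our mixture is not universal: it covers only a small neighborhood of the source. This localization plays the role of the local entropy bounds by which \cite{gvh} obtains minimal penalties for i.i.d.\ models.

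\paragraph{Yonekura, Beskos and Singh (2021) \cite{ybs}, and the preprint \cite{general}.}
These papers prove the consistency of BIC for nested families of general hidden Markov models, under regularity conditions that give a quadratic expansion of the likelihood and an $O(\log\log n)$ likelihood ratio. By Theorem~\ref{thm:main}, no such bound holds in our setting when $k\ge k^*+2$.

\paragraph{Hazan, Singh and Zhang (2017) \cite{hsz}; Rashidinejad, Jiao and Russell (2020) \cite{slip}.}
In online prediction, systems with real poles are approximated by a linear space of polylogarithmic dimension, while systems with arbitrary complex poles are not. The two factors in Lemma~\ref{lem:nets} express the same contrast.

\subsection{Proof of Lemma~\ref{lem:nets}}
\label{app:nets}

\paragraph{Rounding the roots.}
Let $\eta_0=\eta/(4m)$ and $\mu(z)=\max\{1-|z|,1/N\}$. If $2^{-i-1}<\mu(z)\le2^{-i}$, define $z'$ by rounding the real and imaginary parts of $z$ toward zero, to multiples of $\eta_02^{-i-2}$. This map commutes with conjugation, and
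\[
|z'|\le|z|,\qquad |z-z'|\le\eta_0\,\mu(z)\le\eta_0\,\mu(z').
\]
The level $i$ is at most $\log_2N$. The points of level $i$ lie in an annulus of width $2^{-i}$. They have at most $C2^i/\eta_0^2$ images, and the real ones have at most $C/\eta_0$ images. Thus the whole disc has at most $CN/\eta_0^2$ images, while the points that are real or have modulus at most $\rho$ have at most $C\log N/\eta_0^2$. A conjugate pair is determined by one of its members. The polynomials that define $\U_{m,r}$ therefore have at most $N^r(C\log N/\eta_0^2)^m$ distinct roundings, all of them real.

\paragraph{Moving one root.}
Let $u$ be a complex-valued pair annihilated by $\prod_{a=1}^m(z-z_a)$. Define $\tilde u$ by
\[
\tilde u_1=u_1,\qquad(\mathsf S-z_1')\tilde u=(\mathsf S-z_1)u .
\]
Then $(z-z_1')\prod_{a\ge2}(z-z_a)$ annihilates $\tilde u$. The difference $\Delta=\tilde u-u$ satisfies $\Delta_1=0$ and $\Delta_{t+1}=z_1'\Delta_t+(z_1'-z_1)u_t$. By Young's convolution inequality,
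\[
\|\Delta\|\le|z_1-z_1'|\sum_{t=0}^{N-1}|z_1'|^t\,\|u\|\le\frac{|z_1-z_1'|}{\mu(z_1')}\,\|u\|\le\eta_0\|u\| .
\]
Start from $u\in\U_{m,r}$ with $\|u\|\le1$, move the $m$ roots in turn, and take the real part. The result is annihilated by the rounded polynomial, and lies within $(1+\eta_0)^m-1\le\eta/2$ of $u$. The real pairs annihilated by a given polynomial form a vector space of dimension $md(d+1)$. Its ball of radius $2$ has an $\eta/2$-net of size at most $(9/\eta)^{md(d+1)}$. The union of these nets proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:norms}}
\label{app:norms}

We begin with a form of Tur\'an's inequality for power sums \cite{turan}, and include its proof.

\begin{lem}\label{lem:turan}
Given a sequence $v$ annihilated by $\prod_{a=1}^m(z-z_a)$ with all $|z_a|\le1$, and integers $s,J\ge1$, we have $\|v\|_{Jms}\le(6J)^{2m}\|v\|_{ms}$.
\end{lem}

\begin{proof}
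For $1\le i\le s$, the subsequence $(v_{i+js})_{j\ge0}$ is annihilated by $\prod_a(z-z_a^s)$. So we may assume $s=1$. By Newton's interpolation formula, the remainder of $z^j$ modulo $\prod_a(z-z_a)$ is $\sum_{a=0}^{m-1}c_a\prod_{i\le a}(z-z_i)$. The divided difference $c_a$ is a sum of $\binom ja$ monomials in the roots. For $j<Jm$, the absolute values of the coefficients of the remainder thus sum to at most $\sum_{a<m}\binom{Jm}a2^a\le(2eJ)^m$. Hence $|v_{1+j}|\le(2eJ)^m\|v\|_m$, and $\|v\|_{Jm}\le\sqrt{Jm}\,(2eJ)^m\|v\|_m$.
\end{proof}

The next lemma is the small-ball estimate behind \eqref{eq:lower}.

\begin{lem}\label{lem:smallball}
There is an absolute constant $C_1$ such that, given $u=(h,g)\in\U_m$ and an integer $4\le J\le N/m$,
\[
\Pr\Big(\|\delta(u)\|_{N/2}<J^{-C_1m}\sqrt N\,\|h\|_N\Big)\ \le\ 2e^{-Jm^2/40}.
\]
\end{lem}

\begin{proof}
Assume $\|h\|_N>0$. Let $s=\lfloor N/(mJ)\rfloor$, so that $N/(2J)\le ms\le N/4$. Let $z_1,\dots,z_m$ be the roots of the polynomial that annihilates $u$, and set
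\[
q(z)=\prod_{a=1}^m(1-z_a^sz^s)=\sum_{i=0}^mq_iz^{is},\qquad f(z)=q(z)\sum_{j\ge1}h_jz^j .
\]
The coefficients $q_i$ are real, and $\sum_i|q_i|\le2^m$. Since $\prod_a(z^s-z_a^s)$ annihilates $h$ and $g$, the series $f$ is a polynomial of degree at most $ms$, and
\[
Z_t:=\sum_{i=0}^mq_i\,\delta_{t-is}(u)=\sum_{j=1}^{ms}f_j\eps_{t-j}\qquad(t>ms).
\]
Let $Z=(Z_t)_{N/4<t\le N/2}$ and $\|f\|^2=\sum_j|f_j|^2$. The absolute values of the coefficients of $1/q$ up to degree $ms$ sum to at most $\binom{2m}m\le4^m$. With Lemma~\ref{lem:turan}, we get
\begin{equation}\label{eq:spline}
|Z|\le2^m\|\delta(u)\|_{N/2},\qquad\|h\|_N\le(12J)^{2m}\|h\|_{ms}\le(24J)^{2m}\|f\| .
\end{equation}

Let $\lambda=e^{3m}/(s\|f\|^2)$. The function $\phi(z)=\log(1+\lambda|f(z)|^2)$ is nonnegative and subharmonic. Let $\bar\phi$ be its mean on the unit circle. On the circle of radius $e^{-1/s}$, the mean of $\phi$ is at most $\bar\phi$. Its maximum there is at most $4s\bar\phi$, because the Poisson kernel is at most $4s$. We average the inequality $\lambda|f|^2=e^\phi-1\le\phi e^\phi$ over that circle. By Parseval's identity,
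\[
e^m/s=\lambda e^{-2m}\|f\|^2\le\bar\phi\,e^{4s\bar\phi}.
\]
Thus $e^m\le e^{5s\bar\phi}$, that is, $\bar\phi\ge m/(5s)\ge Jm^2/(5N)$.

The matrix $I+\lambda\operatorname{Cov}(Z)$ is the covariance of $N/4$ consecutive values of a stationary process with spectral density $I+\lambda ff^{\mathsf H}$. Its determinant is the product of the determinants of the successive prediction error covariances. Each of these dominates the error covariance given the infinite past. By the Kolmogorov--Szeg\H{o} formula \cite[Ch.~1]{hd}, the log-determinant of the latter is the mean of $\log\det(I+\lambda ff^{\mathsf H})$ on the unit circle, which is at least $\bar\phi$. Hence
\[
\E\,e^{-\lambda|Z|^2/2}=\det\big(I+\lambda\operatorname{Cov}(Z)\big)^{-1/2}\le e^{-N\bar\phi/8}\le e^{-Jm^2/40}.
\]
By Markov's inequality, $|Z|^2\ge1/\lambda=e^{-3m}s\|f\|^2$ with probability at least $1-2e^{-Jm^2/40}$. We conclude by \eqref{eq:spline} and $s\ge N/(2mJ)$.
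\end{proof}

\begin{proof}[Proof of Equation~\eqref{eq:upper}]
For a fixed $u$ with $\|u\|\le2$, we have
\[
\E\|\delta(u)\|_N^2\le4,\qquad\E\Big(\sum_{t\le n}\langle\eps_t,\delta_t(u)\rangle\Big)^2=\E\|\delta(u)\|_n^2\le4 .
\]
A polynomial $X$ of degree at most two in Gaussian variables satisfies $\Pr(|X|>x)\le Ce^{-cx/\E|X|}$, with absolute constants \cite[Ch.~5--6]{janson}. So both quantities in \eqref{eq:upper} are at most $L/2$, except with probability $CNe^{-cL}$.

By Lemma~\ref{lem:nets}, the unit ball of $\U_{2\lfloor\log N\rfloor}$ has an $N^{-2}$-net of size $e^{C\log^2N}$. By the union bound and the Borel--Cantelli lemma, the bound $L/2$ holds on the whole net for all large $N$. For any pair $v$, Young's inequality gives $\|\delta(v)\|_N\le(1+\|\eps\|_N)\|v\|$, and $\|\eps\|_N^2\le2dN$ for all large $N$. Passing from the net to the ball thus changes both quantities by $O(1/N)$. Homogeneity gives \eqref{eq:upper}.
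\end{proof}

\begin{proof}[Proof of Equation~\eqref{eq:lower}]
Let $J=\lceil J_0\log N/m\rceil$, where $J_0\ge4$ is a constant to be chosen. Then $J^m\ge e^{\psi_N(m)}\ge\log N$, so $L\le J^{3m}$. We work on the event \eqref{eq:upper}. For $u\in\U_m$, Lemma~\ref{lem:turan} and Equation~\eqref{eq:upper} applied to $(h,0)$ give
\[
\|g\|_N\le24^{2m}\|g\|_{N/2}\le24^{2m}\Big(\|\delta(u)\|_{N/2}+L\sqrt N\|h\|_N\Big).
\]
Therefore, whenever the event in Lemma~\ref{lem:smallball} does not occur for $u$, we have $\|\delta(u)\|_{N/2}\ge\kappa\|u\|$ with $\kappa=J^{-C_2m}$, for an absolute constant $C_2$.

Take a net of the unit ball of $\U_m$ with accuracy $\eta=\kappa/(4L)$. By Lemma~\ref{lem:nets}, the logarithm of its size is at most
\[
m\log N+Cm^2\log J\ \le\ C(1+\log J_0)\,m\log N,
\]
where $C$ does not depend on $J_0$. On the other hand, $Jm^2/40\ge J_0\,m\log N/40$. For $J_0$ large enough, the probability that the event in Lemma~\ref{lem:smallball} occurs for some $m$ and some net point is at most $1/N$. By the Borel--Cantelli lemma, almost surely it does not occur for large $N=2^j$. Every $u\in\U_m$ with $\|u\|=1$ then satisfies, by \eqref{eq:upper},
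\[
\|\delta(u)\|_{N/2}\ge\kappa(1-\eta)-L\eta\ge\kappa/2\ge e^{-C\psi_N(m)}.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:poles} and~\ref{lem:source}}
\label{app:source}

\begin{proof}[Proof of Lemma~\ref{lem:poles}]
Assume $k^*\ge1$. Let $T(z)=I-\sum_{j\ge1}HF^{j-1}Kz^j$, and define $T^*$ in the same way from the source. From zero initial states, these filters map the observations to the residuals and to the innovations, respectively. Hence $T-T^*=(\sum_jh_jz^j)\,T^*$ as power series. The coefficients of $T^*$ are square summable, so
\[
|HF^jK-H^*(F^*)^jK^*|\le C\|h\|_{j+1}\qquad(j\ge0).
\]
Let $\chi$ be the monic factor of the characteristic polynomial of $F$ formed by the roots of modulus larger than $\rho$. The absolute values of its coefficients sum to at most $2^k$. The rank of $\chi(F)$ is the number of poles of modulus at most $\rho$. Consider the block matrix
\[
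M=\big(HF^i\chi(F)F^jK\big)_{0\le i,j<k^*},
\]
and the matrix $M^*$ formed from $(F^*,K^*,H^*)$ and the same $\chi$. We have $\operatorname{rank}M\le\operatorname{rank}\chi(F)$ and $|M-M^*|\le C2^k\|h\|_{k+2k^*}$.

The matrix $M^*$ is the product of the observability matrix of the source, of $\chi(F^*)$, and of the controllability matrix. The outer factors have rank $k^*$. The resolvent $(F^*-zI)^{-1}$ is bounded on $|z|\ge\rho$, so $\chi(F^*)^{-1}$ has operator norm at most $C^k$. The $k^*$th singular value of $M^*$ is therefore at least $c^{k+1}$. If $c_0$ is small enough, it exceeds $|M-M^*|$, and then $\operatorname{rank}M\ge k^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
Apply the filter $T^*$ to $Y$, from the zero state. This map has Jacobian one. It produces $\tilde Y=\eps+\Ob x_1^*$, where $\Ob$ stacks the blocks $H^*(F^*)^{t-1}$ for $t\le n$. Let $P$ be the covariance of $x_1^*$. Under $p_w$, the filtered vector is Gaussian, with covariance and mean
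\[
\Gamma=I+\Ob P\Ob^\top,\qquad\bar w=w+\Ob\zeta,\quad\text{where }\zeta=\sum_{j\ge0}(A^*)^jK^*w_{-j}.
\]
We have $\Gamma^{-1}=I-\Ob P_n\Ob^\top$ for some $0\preceq P_n\preceq P$. The blocks of $\Ob$ decay geometrically. So $\Ob^\top\Ob$ and $\log\det\Gamma$ are bounded in $n$, the vector $\Ob^\top\eps$ is almost surely bounded in $n$, and $|\Ob^\top w|+|\zeta|\le C\|w\|_\infty$. Now expand
\[
\log p^*(Y)=-\tfrac12\tilde Y^\top\Gamma^{-1}\tilde Y-\tfrac12\log\det\Gamma-\tfrac{nd}2\log2\pi,\qquad
\log\frac{p_w(Y)}{p^*(Y)}=\bar w^\top\Gamma^{-1}\tilde Y-\tfrac12\bar w^\top\Gamma^{-1}\bar w .
\]
Apart from $\log\det\Gamma$ and the terms displayed in \eqref{eq:pstar} and \eqref{eq:shift}, each term is a bounded bilinear form in two of the vectors $x_1^*$, $\Ob^\top\eps$, $\zeta$ and $\Ob^\top w$. The first expansion involves only $x_1^*$ and $\Ob^\top\eps$. In the second, each such term involves $\zeta$ or $\Ob^\top w$. Both claims follow.
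\end{proof}

\subsection{Proof of Theorem~\ref{thm:cutoff}}
\label{app:cutoff}

Let $y_t$ be the first coordinate of $\eps_t$ for $1\le t\le n$, and $y_t=0$ for all other $t\in\mathbb Z$. Let $\alpha=e^{-m/n}$ and
\[
B(z)=\Big(\frac{1-\alpha z}{1-z/\alpha}\Big)^m=1+\sum_{t\ge1}h_tz^t\qquad(|z|<\alpha).
\]
On the unit circle, $|B|=\alpha^m$. Let $e\in\ell^2(\mathbb Z)$ be the real sequence defined by $\sum_te_tz^t=B(z)\sum_ty_tz^t$ on that circle. Then $\|e\|_n\le e^{-m^2/n}\|y\|_n$. Both $e$ and the causal output $y+h*y$ solve the difference equation $(1-z/\alpha)^me=(1-\alpha z)^my$, where $z$ acts as the lag operator. Hence
\[
e=y+h*y+g,
\]
where $g_t$ is $\alpha^{-t}$ times a polynomial in $t$ of degree less than $m$. By partial fractions, $h_t$ has the same form for $t\ge1$.

The coefficients $h_t$ are nonnegative, so $\sum_{t\le n}h_t\le\alpha^{-2n}B(\alpha^2)\le e^{2m}3^m\le23^m$. Consequently, $\|g\|_n\le(2+23^m)\|y\|_n$. In both $h_t$ and $g_t$, replace $\alpha^{-t}=\exp(mt/n)$ by its Taylor polynomial of degree $9m-1$. For $t\le n$, the relative error is the probability that a Poisson variable of mean $mt/n$ is at least $9m$, which is at most $e^{-10m}$. We obtain polynomials $\tilde h,\tilde g$ in $t$, of degree less than $10m$, such that
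\begin{equation}\label{eq:allpass}
\|y+\tilde h*y+\tilde g\|_n\le\big(e^{-m^2/n}+e^{-m}\big)\|y\|_n .
\end{equation}

We now realize this filter. Take as state $v_t$ a polynomial of degree less than $10m$, and let
\[
v_1=\tilde g,\qquad v_{t+1}(\cdot)=v_t(\cdot+1)+y_t\,\tilde h(\cdot).
\]
All the eigenvalues of the shift are equal to one, and $v_t(1)=\tilde g_t+(\tilde h*y)_t$. Run the predictor of the source from $x_1^*$, feed the first coordinate $y_t$ of its residual to this recursion, and subtract $v_t(1)$ from the first coordinate of its prediction. This is a system of order $k^*+10m$. Its matrix $F$ is block triangular, with eigenvalues in the closed unit disc. Take $\Sigma=I$. By \eqref{eq:pstar} and \eqref{eq:allpass}, the log-likelihood ratio is at least
\[
\tfrac12\|y\|_n^2\Big(1-\big(e^{-m^2/n}+e^{-m}\big)^2\Big)-W=(1+o(1))\,m^2,
\]
uniformly in $\log n\le m\le\log^2n$, because $\|y\|_n^2/n\to1$ almost surely.\qed

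\end{document}
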